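# A Certificate Distance for State-Feedback Synthesis under Passivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design methods for passivating state feedback often hold a storage function fixed while they change the gain. This paper asks how many storage functions are needed to get from one gain to another in this way, and calls this number the certificate distance. If only stability is certified, the distance is at most twice the controllability index. For a single input, it is determined exactly by the phase difference of the closed-loop characteristic polynomials, and its maximum equals the system order. For passivity, no such bound exists. For systems with one input, one port, and positive feedthrough, we prove that the distance is bounded if and only if the port input does not enter the zero dynamics, or the zero dynamics are stable and a Pick-type matrix is positive definite. For stable zero dynamics, the distance grows at most with the square root of the norm of the storage matrices, and this rate is attained. With full-order dynamic controllers as intermediate steps, four storage functions always suffice. On a second-order example, every method that alternates between gain and storage function needs exponentially many iterations, in the bit length of the data, to come within a constant factor of the optimal linear quadratic regulator (LQR) cost.

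## I. Introduction

A state feedback is shown to be passivating by exhibiting a storage function of the closed loop. The underlying matrix inequality is linear in the gain and linear in the storage matrix, but not in both. Many methods therefore change only one of them at a time. Alternating methods for bilinear matrix inequalities do so by construction [3], and the indirect approach to passivity-constrained LQR synthesis [2] explores the gain space by cubes, each with one storage function. Gießler and Hohmann [1] note that one storage matrix certifies an unbounded cone of gains, and they propose a flow that moves gain and storage matrix together.

This paper examines what is lost by moving them separately. We count the storage functions needed to connect two gains if each step has to keep one of them valid. The count is a lower bound on the number of iterations of every alternating method, however its steps are chosen. It turns out to be bounded by twice the system order for stability, and unbounded for passivity already at order two.

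### A. Literature Review

*Common Lyapunov Functions:* Two single-input gains share a quadratic Lyapunov function exactly if the phases of their characteristic polynomials differ by less than $\pi/2$ [4]. If the phases differ by less than $\pi$, a common filter renders both polynomials strictly positive real [5]. Wang and Yu [6] showed that a polynomial of the same degree suffices, and a new proof appeared recently [7]. In our terms, these results describe the distances one and two for stability. Theorem 1 describes all distances, and its proof does not use [6], [7]. The idea that additional controller states create common Lyapunov functions is due to [8].

*Geometry of Gain Sets:* The passivity region is path-connected and contractible [2, Lemmas 8 and 9], and contractibility characterizes the nonempty open semialgebraic sets that admit a convex reformulation in the sense of [9]. Connectedness implies that the distance of each pair is finite, but gives no bound on it.

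*Alternating Methods:* These methods can stall at points that are not locally optimal, see [10] and the references therein. We are not aware of an earlier lower bound on their iteration count that holds for all update rules.

### B. Contributions

1. An exact formula for the distance between stabilizing single-input gains, and bounds for any number of inputs (Theorem 1).
2. A necessary and sufficient condition for a bounded distance between passivating gains with one input and one port, and a sharp growth bound (Theorem 2).
3. The bound four for dynamic feedback with any number of inputs and ports (Theorem 3).
4. An exponential lower bound for alternating methods in passivity-constrained LQR synthesis (Theorem 4).

### C. Notation

We write $X\succ0$ for positive definiteness, $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, and $\mathrm j$ for the imaginary unit. The norm of a polynomial is that of its coefficient vector. A quadratic form is called negative if it is negative definite.

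## II. Preliminaries

### A. Certificates

Consider the system

$$\dot x=Ax+B_uu+B_dd,\qquad y=Cx+D_uu+Dd \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $d,y\in\mathbb R^p$, and $\Lambda:=D+D^\top\succ0$. Let $A_K=A-B_uK$, $C_K=C-D_uK$, and

$$\Psi_P(x,u,d):=2x^\top P(Ax+B_uu+B_dd)-2d^\top y .$$

A matrix $P\succ0$ *certifies* the gain $K$ if $\Psi_P$ is negative on the subspace $u=-Kx$. The closed loop is then strictly passive with the storage function $\frac12x^\top Px$. With $Z=P^{-1}$, the Schur complement gives the equivalent condition

$$A_KZ+ZA_K^\top+(B_d-ZC_K^\top)\Lambda^{-1}(B_d-ZC_K^\top)^\top\prec0. \tag{2}$$

The gains that have a certificate form the strict passivity region $\mathcal P^+$ of [1]. We allow $p=0$. Certificates are then Lyapunov matrices, and $\mathcal P^+$ is the set $\mathcal K$ of stabilizing gains.

### B. Two Standard Results

**Lemma 1** (Projection lemma [11, Lemma 3.1]). *Let $\Psi$ be a quadratic form and let $v,v'$ be linear vector-valued functions on the same space. A matrix $T$ for which $\Psi-2v^\top Tv'$ is negative exists if and only if $\Psi$ is negative on $\{v=0\}$ and on $\{v'=0\}$. If this holds with $v=v'$, then all sufficiently large multiples of any $T$ with $T+T^\top\succ0$ have this property.*

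The last statement is Finsler's lemma.

**Lemma 2** (Maximal solution [12, Theorem 9.1.1]). *Let $\mathcal R(Z)=ZQ_2Z+Q_1Z+ZQ_1^\top+Q_0$ with $Q_2\succ0$ and $Q_0=Q_0^\top$. If $\mathcal R(Z)\preceq0$ has a symmetric solution, then there is a symmetric $Z_+$ with $\mathcal R(Z_+)=0$ and $Z_+\succeq Z$ for all such solutions.*

## III. Problem Formulation

**Assumption 1.** The pair $(A,B_u)$ is controllable, $D_u=0$, and $\mathcal P^+\ne\emptyset$.

The term $D_u$ is needed only for auxiliary systems. Two gains are *adjacent* if they have a common certificate. In this case, one can switch arbitrarily between them without losing passivity.

The *certificate distance* $\rho(K,K')$ is the least $N$ for which there is a chain $K=K_0,K_1,\dots,K_N=K'$ of consecutively adjacent gains. We write $\rho_0$ for the distance on $\mathcal K$ obtained by removing the port, and we seek

$$\operatorname{diam}\mathcal P^+:=\sup\rho,\qquad \operatorname{diam}\mathcal K:=\sup\rho_0 .$$

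Both are invariant under changes of state and input coordinates and under a preliminary feedback.

**Proposition 1.** *The distances $\rho$ and $\rho_0$ are finite, and $\rho_0\le\rho$ on $\mathcal P^+$. If $B_d=0$, or if $C=0$ and $D_u=0$, then $\mathcal P^+=\mathcal K$ and $\rho=\rho_0$.*

*Proof.* Inequality (2) is convex in $(Z,KZ)$, so $\mathcal P^+$ is connected. Every gain is adjacent to all gains in a neighborhood. The classes of gains at finite distance are therefore open, and there is only one. Every certificate is a Lyapunov matrix. Conversely, if $A_KZ+ZA_K^\top\prec0$, then (2) holds for all small multiples of $Z$ if $B_d=0$, and for all large multiples if $C_K=0$. ∎

An *alternating method* selects some certificate of the current gain and then some new gain with this certificate. After $N$ iterations, its gain is within distance $N$ of the initial one. Likewise, a chain of touching, strictly certified cubes as in [2] from $K$ to $K'$ has at least $\rho(K,K')$ members.

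## IV. Distance Between Stabilizing Gains

### A. Adding Integrators

Let $\Sigma$ be a system (1), possibly with $n=0$. Let $\Sigma^+$ be the system with the state $(x,u)$, the additional equation $\dot u=w+E_+d$, the control input $w$, and the same port. Every positive definite form in $(x,u)$ can be written uniquely as

$$[P,K,M]:=x^\top Px+v^\top Mv,\qquad v=u+Kx,\quad P\succ0,\ M\succ0,$$

and the leading block of the inverse of its matrix is $P^{-1}$. This is the usual backstepping form [13]. The next lemma shows that a whole chain can be lifted at the price of two steps.

**Lemma 3.** *The form $[P,K,M]$ certifies some gain of $\Sigma^+$ if and only if $P$ certifies $K$ for $\Sigma$. Two gains of $\Sigma^+$ certified by $[P,K,M]$ and $[P',K',M']$ have distance at most $\rho(K,K')+2$.*

*Proof.* The dissipation form of $[P,K,M]$ is

$$\Psi_P(x,u,d)+2v^\top M(w+E_+d+K\dot x). \tag{3}$$

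Restricting it to $v=0$ shows necessity. We use two facts, the first of which shows sufficiency.

(a) If $P$ certifies $K$ and $T+T^\top\succ0$, then $[P,K,M]$ certifies $w=-\kappa M^{-1}Tv$ for all large $\kappa$. This is the last statement of Lemma 1.

(b) If $P$ certifies $K$ and $\tilde K$, and $\tilde v=u+\tilde Kx$, then there is a $T$ with $T+T^\top\succ0$ such that $[P,K,M/\kappa]$ certifies $w=-\kappa M^{-1}T\tilde v$ for all large $\kappa$. Indeed, Lemma 1 gives a $T$ for which $\Psi_P-2v^\top T\tilde v$ is negative. Setting $x=0$ and $d=0$ shows $T+T^\top\succ0$. The form (3) converges to $\Psi_P-2v^\top T\tilde v$ as $\kappa\to\infty$.

Let $K=K_0,\dots,K_N=K'$ be a shortest chain, let $P_i$ certify $K_{i-1}$ and $K_i$, and let $T_i$ be given by (b). With $v_i=u+K_ix$, define for $1\le i\le N$

$$w_i=-\kappa_i(M')^{-1}T_iv_i,\qquad \Pi_i=[P_i,K_{i-1},M'/\kappa_i],$$

and let $\Pi_{N+1}=[P',K',M']$. Choose $\kappa_N,\dots,\kappa_1$ in this order, so large that $w_i$ is certified by $\Pi_{i+1}$ according to (a) and by $\Pi_i$ according to (b). Finally, $w_0=-\kappa_0v_0$ is certified by $\Pi_1$ and by $[P,K,M]$ for large $\kappa_0$, by (a) with $T$ equal to the respective weight. The gains $w_0,\dots,w_N$ connect the two given gains in $N+2$ steps. ∎

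### B. Phase Difference

Let $a_K(s)=\det(sI-A_K)$. For $K\in\mathcal K$, the phase $\arg a_K(\mathrm j\omega)$ increases continuously from $0$ to $n\pi/2$ on $[0,\infty]$. Define

$$\Delta(K,K'):=\max_{\omega\in[0,\infty]}|\arg a_K(\mathrm j\omega)-\arg a_{K'}(\mathrm j\omega)|<n\pi/2 .$$

The following lemma is a form of the circle criterion, see [4] for $m=1$.

**Lemma 4.** *If $\rho_0(K,K')\le1$, then $\Delta(K,K')<m\pi/2$. For $m=1$, the converse holds.*

*Proof.* Let $v=u+Kx$, $v'=u+K'x$, and $U(s)=I+(K'-K)(sI-A_K)^{-1}B_u$, so that $\det U=a_{K'}/a_K$. By Lemma 1, a common Lyapunov matrix $P$ makes

$$2x^\top P(A_Kx+B_uv)-2v^\top Tv' \tag{4}$$

negative for some $T$. Evaluating its Hermitian extension at $x=(\mathrm j\omega I-A_K)^{-1}B_uv$ shows that $TU(\mathrm j\omega)$ has a positive definite Hermitian part for $\omega\in[0,\infty]$.

The sum of the principal arguments of its eigenvalues is thus continuous in $\omega$, smaller than $m\pi/2$ in modulus, and zero at $\omega=\infty$. Since $\det T>0$, this sum is the phase difference.

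Conversely, if $m=1$ and $\operatorname{Re}U(\mathrm j\omega)>0$ on $[0,\infty]$, the strict KYP lemma [14] gives a symmetric $P$ that makes (4) negative with $T=1$. Setting $v=0$ and $v'=0$ yields both Lyapunov inequalities, and $P\succ0$ since $A_K$ is Hurwitz. ∎

It remains to split a large phase difference without raising the degree. Let $\mathcal S$ be the set of real polynomials $a$ of degree at most $n$ with $a(0)=1$ and no zeros in the closed unit disc. Let $\arg a$ be the continuous branch on the disc that vanishes at $0$, and let $\Delta(a,b)=\max_{|z|=1}|\arg a-\arg b|$. The map

$$a\mapsto(1-z)^n\,a\!\left(\tfrac{1+z}{1-z}\right)\big/a(1)$$

is a bijection from the monic Hurwitz polynomials of degree $n$ onto $\mathcal S$, and it preserves $\Delta$.

**Lemma 5.** *Let $a,b\in\mathcal S$ and $\Delta(a,b)<N\pi/2$ with an integer $N\ge2$. Then some $c\in\mathcal S$ satisfies $\Delta(a,c)<\pi/2$ and $\Delta(c,b)<(N-1)\pi/2$.*

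*Proof.* By the maximum principle, the pair $a(tz),b(tz)$ satisfies the hypothesis for all $t\in[0,1]$. The set of $t$ for which the conclusion holds is open and contains $0$. We show that it is closed.

*Step 1: A nonstrict solution.* Let $t_i\to t$ with solutions $c_i$, and write $a,b$ for the pair at $t$. The reciprocal zeros of $c_i$ lie in the unit disc and converge along a subsequence. Hence $c_i\to c=c_0c_1$, where $c_1$ is a product of $k$ factors $1-z/z_l$ with $|z_l|=1$, and $c_0\in\mathcal S$ has degree at most $n-k$. On the unit circle, let

$$\alpha=\max\{\arg a-\tfrac\pi2,\ \arg b-\tfrac{(N-1)\pi}2\},\qquad \beta=\min\{\arg a+\tfrac\pi2,\ \arg b+\tfrac{(N-1)\pi}2\}.$$

The hypothesis gives $0<\beta-\alpha\le\pi$. Away from the zeros of $c_1$, the limit $\arg c=\lim\arg c_i$ is continuous and lies in $[\alpha,\beta]$. We call such a point a *contact* if $\arg c\in\{\alpha,\beta\}$.

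*Step 2: There are at most $2(n-k)$ contacts.* Let $z=e^{\mathrm j\vartheta}$. Modulo $\pi$, the phase of $c_1$ is $k\vartheta/2$ plus a constant. For a suitable constant $\gamma$, the real analytic function

$$\chi(\vartheta)=k\vartheta/2+\gamma+\arg c_0-\arg b$$

is therefore congruent to $\arg c-\arg b-(N-1)\pi/2$ modulo $\pi$. If $\chi$ is constant, then $k=0$ and $\arg c-\arg b$ equals its value $0$ at $z=1$, so the bounds involving $b$ cause no contact.

Otherwise, consider

$$|c_0||b|\sin\chi=\operatorname{Im}\big(e^{\mathrm j\gamma}e^{\mathrm jk\vartheta/2}c_0\bar b\big).$$

After multiplication by $e^{\mathrm j(n-k/2)\vartheta}$, this is a nonzero polynomial in $z$ of degree at most $2n-k$. Thus $\sin\chi$ has at most $2n-k$ zeros per period, counted with multiplicity. At least $k$ of them have odd order, since $\chi(\vartheta+2\pi)=\chi(\vartheta)+k\pi$.

A contact with $\arg c-\arg b=\pm(N-1)\pi/2$ is a zero of $\sin\chi$, because these two levels are congruent modulo $\pi$. It has even order, because it is a local extremum of $\chi$. Hence there are at most $n-k$ such contacts. The same argument with $(a,1)$ in place of $(b,N-1)$ bounds the remaining contacts by $n-k$.

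*Step 3: A strict solution.* Consider the real-linear map $q\mapsto\operatorname{Im}(q\bar c_0)$ from complex polynomials of degree at most $n-k$ to real trigonometric polynomials of degree at most $n-k$. Its kernel is $\mathbb Rc_0$, since a function that is analytic on the closed disc and real on the circle is constant. By a dimension count, the map is onto.

Such trigonometric polynomials interpolate arbitrary values at $2(n-k)+1$ points. By Step 2, there is thus a $q_0$ of degree at most $n-k$ with $\operatorname{Im}(q_0/c_0)>0$ at the contacts with $\arg c=\alpha$, and $\operatorname{Im}(q_0/c_0)<0$ at those with $\arg c=\beta$. Let $q_1$ have degree at most $n$ and equal $e^{\mathrm j(\alpha+\beta)/2}$ at the zeros of $c_1$. Define

$$\varphi_1(q,z)=\operatorname{Im}(e^{-\mathrm j\alpha(z)}q(z)),\qquad \varphi_2(q,z)=-\operatorname{Im}(e^{-\mathrm j\beta(z)}q(z)).$$

Both are positive exactly if $q(z)$ is nonzero and has an argument in $(\alpha,\beta)$. They coincide where $\beta-\alpha=\pi$. For $q=c$, they are nonnegative and vanish only at contacts and at zeros of $c_1$.

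For small $\epsilon_1>0$, the polynomial $q=c_1q_0+\epsilon_1q_1$ satisfies $\varphi_i(q,z)>0$ wherever $\varphi_i(c,z)=0$. By compactness, $\tilde c=c+\epsilon q$ makes $\varphi_1$ and $\varphi_2$ positive on the whole circle for small $\epsilon>0$. Since $\alpha(\bar z)=-\beta(z)$, conjugating the coefficients preserves this property, so by averaging we may take $\tilde c$ real.

Now $\operatorname{Re}(\tilde c/a)>0$ on the circle and hence on the disc. Therefore $\tilde c/\tilde c(0)\in\mathcal S$. Its continuous phase is within $\pi/2$ of $\arg a$ and thus equals the argument in $(\alpha,\beta)$. ∎

### C. Exact Distance and Diameter

**Theorem 1.** *Let $(A,B_u)$ be controllable with controllability index $\nu$.*

*(i) If $m=1$, then all $K\neq K'$ in $\mathcal K$ satisfy*

$$\rho_0(K,K')=\left\lfloor \tfrac2\pi\Delta(K,K')\right\rfloor+1,$$

*and $\operatorname{diam}\mathcal K=n$.*

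*(ii) For every $m$, it holds that $n/m\le\operatorname{diam}\mathcal K\le2\nu$.*

*Proof.* By Lemma 4, a chain of length $N\geq1$ implies $\Delta<Nm\pi/2$. Gains with the characteristic polynomials $(s+\epsilon)^n$ and $(s+1/\epsilon)^n$ have $\Delta\to n\pi/2$ as $\epsilon\to0$. This gives all lower bounds.

For $m=1$, the map $K\mapsto a_K$ is a bijection onto the monic polynomials of degree $n$. If $\Delta<N\pi/2$, then $N-1$ applications of Lemma 5, followed by Lemma 4, give a chain of length $N$. This proves (i).

For the upper bound in (ii), we may remove redundant inputs, since certificates depend only on $B_uK$. After a change of coordinates and a preliminary feedback, the system is $\Sigma^+$ for a controllable system $\Sigma$ of index $\nu-1$. For $\nu=1$, $\Sigma$ has no state and diameter zero. Lemma 3 and induction complete the proof. ∎

Thus the number of Lyapunov functions has a bound that does not depend on the size of the gains or on their stability margins.

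## V. Distance Between Passivating Gains

In Sections V-A to V-C, Assumption 1 holds, $m=p=1$, and $C\ne0$. The case $C=0$ is covered by Proposition 1 and Theorem 1.

### A. Reduction to the Zero Dynamics

Let $\zeta(s)=C\operatorname{adj}(sI-A)B_u$. This polynomial is nonzero and invariant under state feedback. Let $\ell$ be its degree and $r=n-\ell$. In the normal form [15] with $\xi_i=CA^{i-1}x$ and $\eta\in\mathbb R^\ell$, and after a preliminary feedback and input scaling, the system reads

$$\dot\eta=A_z\eta+F\xi_1+Ed,\qquad \dot\xi_i=\xi_{i+1}+E_id\quad(1\le i\le r),\qquad y=\xi_1+Dd, \tag{5}$$

with the control input $\xi_{r+1}$. One may take the first $\ell$ coordinates of the controller form as $\eta$. Then the eigenvalues of $A_z$ are the roots of $\zeta$, and $(A_z,F)$ is controllable. Moreover, $E=0$, which includes $\ell=0$, means that $B_d\in\operatorname{span}\{B_u,\dots,A^{r-1}B_u\}$.

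Let $\Sigma_z$ be the system with the state $\eta$, the control input $\xi_1$, and the port $(d,y)$, and let $\rho_z$ be its certificate distance. Define

$$J:=FE^\top+EF^\top-2DFF^\top,\qquad H:=E-2DF .$$

Completing the square in (2) shows that $X^{-1}\succ0$ certifies a gain $k$ of $\Sigma_z$ if and only if

$$A_zX+XA_z^\top+J+\tfrac1{2D}(H+Xk^\top)(H+Xk^\top)^\top\prec0. \tag{6}$$

Let $\mathcal X$ be the open convex set of symmetric, not necessarily definite, matrices with $A_zX+XA_z^\top+J\prec0$.

**Lemma 6.** *Every gain $K$ of (5) with a certificate $P$ induces a gain $k$ of $\Sigma_z$ that satisfies (6), where $X$ is the leading $\ell\times\ell$ block of $P^{-1}$. Induced gains satisfy $\rho(K,K')\le\rho_z(k,k')+2r$. The blocks $X$ that occur are exactly the positive definite elements of $\mathcal X$.*

*Proof.* System (5) arises from $\Sigma_z$ by adding $r$ integrators, so Lemma 3 applies $r$ times. Inequality (6) implies $X\in\mathcal X$, and every $X\succ0$ in $\mathcal X$ satisfies (6) with $k=-H^\top X^{-1}$. ∎

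### B. Rigidity of Port Limits

Let $G_K=D+C(sI-A_K)^{-1}B_d=b_K/a_K$. For two gains $K,K'$, write $a,b,a',b'$ for these polynomials, and let $\theta=(K'-K)\operatorname{adj}(sI-A_K)B_d$, which has degree at most $n-1$. If $sx=Ax+B_uu+B_dd$, $v=u+Kx$, and $v'=u+K'x$, then

$$a\,y=b\,d+\zeta v,\qquad a\,v'=\theta d+a'v. \tag{7}$$

Setting $v'=0$ gives

$$ba'-b'a=\zeta\theta. \tag{8}$$

For fixed $K$, both $\theta$ and $b'$ are affine functions of the monic polynomial $a'$. They extend to linear maps $\theta(\cdot)$ and $\mathcal N$ on the polynomials of degree at most $n$, so that $b_{K'}=\mathcal Na_{K'}$ for all $K'$. By (8), $a(\mathcal Nq-Dq)=(b-Da)q-\zeta\theta(q)$, and therefore

$$\deg(\mathcal Nq-Dq)\le\max\{\deg q,\ell\}-1. \tag{9}$$

A sequence $K_i\in\mathcal P^+$ has the *port limit* $g=\mathcal N\bar a/\bar a$ if $a_{K_i}/\|a_{K_i}\|\to\bar a$. In this case, $G_{K_i}(s)\to g(s)$ wherever $\bar a(s)\ne0$. Every sequence has a subsequence with a port limit.

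Although $G_K(\infty)=D$ for all $K$, poles that escape to infinity can produce $g(\infty)\ne D$, including $g(\infty)=\infty$. The next lemma shows that one step cannot change such a limit at all.

**Lemma 7.** *Let $K_i$ and $K_i'$ be adjacent for all $i$, with port limits $g$ and $g'$. If $g(\infty)\ne D$, then $g'=g$.*

*Proof.* Consider one adjacent pair with the certificate $P$. By Lemma 1, $\Psi_P-2\tau vv'$ is negative for some $\tau$, and setting $x=0$, $d=0$ shows $\tau>0$. For real $s>0$, the solutions in (7) therefore satisfy $dy+\tau vv'\ge s\,x^\top Px\ge0$. Since $a(s)>0$,

$$b\,d^2+(\zeta+\tau\theta)\,dv+\tau a'v^2\ge0\qquad\text{for all }d,v\in\mathbb R .$$

Hence $(\zeta+\tau\theta)^2\le4\tau ba'$. With (8) and $S=ba'+b'a$, this reads $\zeta^2+\tau^2\theta^2\le2\tau S$. With $\kappa=1/\tau$, we obtain

$$\kappa\zeta^2\le2S,\qquad (ba'-b'a)^2\le2\kappa\zeta^2S\qquad\text{for all }s>0. \tag{10}$$

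These inequalities persist if $(a,b)$, $(a',b')$, and $\kappa$ are divided by $\|a\|$, $\|a'\|$, and $\|a\|\|a'\|$, respectively. Along the given sequences, the rescaled $\kappa$ is bounded by the first inequality. After passing to a subsequence, (10) thus holds for the limits $\bar a$, $\bar b=\mathcal N\bar a$, $\bar a'$, $\bar b'=\mathcal N\bar a'$, and some $\bar\kappa\ge0$.

If $\deg\bar a\ge\ell$, then (9) gives $g(\infty)=D$. Hence $\deg\bar a\le\ell-1$, and $\deg\bar b\le\ell-1$ by (9).

By Lemma 4 and the maximum principle, $a'/a$ has a positive real part in the right half-plane. The limit $\bar a'/\bar a$ has a nonnegative real part there and thus grows at most linearly. Hence $\deg\bar a'\le\ell$, and $\deg\bar b'\le\ell$ by (9).

Consequently, $\bar b\bar a'+\bar b'\bar a$ has degree at most $2\ell-1$, whereas $\zeta^2$ has degree $2\ell$. The first inequality in (10) forces $\bar\kappa=0$, and the second then gives $\bar b\bar a'=\bar b'\bar a$. ∎

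### C. Main Result

If $A_z$ is Hurwitz, let $X_*$ be the solution of

$$A_zX_*+X_*A_z^\top+J=0. \tag{11}$$

**Theorem 2.** *Let Assumption 1 hold, $m=p=1$, and $C\neq0$. Then the following statements hold.*

*(i) If $E=0$, then $\operatorname{diam}\mathcal P^+\le n+r$.*

*(ii) If $E\ne0$, then $\operatorname{diam}\mathcal P^+$ is finite if and only if $A_z$ is Hurwitz and $X_*\succ0$.*

*(iii) If $A_z$ is Hurwitz, there is a constant $c$, depending only on the system, such that all gains $K,K'$ with certificates $P,P'$ satisfy*

$$\rho(K,K')\le c\,\big(1+\|P\|^{1/2}+\|P'\|^{1/2}\big).$$

The proof is in the Appendix. By (ii), a single zero of the control channel in the closed right half-plane makes the diameter infinite, unless $E=0$. The proof identifies the cause: high gain can then change the apparent feedthrough of the port, and by Lemma 7 a bounded number of steps cannot undo this. Section VI-B shows that the exponent in (iii) cannot be lowered.

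**Remark 1.** Let the roots $z_i$ of $\zeta$ be simple and stable. By (8), $g_i=G_K(z_i)$ is the same for all $K$ with $a_K(z_i)\ne0$. For left eigenvectors $\lambda_i^\top$ of $A_z$ with $\lambda_i^\top F=1$, (5) gives $g_i=D-\lambda_i^\top E$. Then (11) shows that $X_*$ is congruent to

$$\left[\frac{g_i+\bar g_k}{z_i+\bar z_k}\right]_{i,k}.$$

This is the Pick matrix of positive real interpolation, evaluated at nodes in the left half-plane instead of the right.

### D. Dynamic Feedback

Let $m$ and $p$ be arbitrary again. Extend (1) by a controller state $x_c\in\mathbb R^n$ with $\dot x_c=u_c$, and represent a static gain $K$ by $u=-Kx$, $u_c=-x_c$.

**Theorem 3.** *Under Assumption 1, any two gains $K,K'\in\mathcal P^+$ have certificate distance at most four in the extended system.*

*Proof.* Let $P,P'$ certify $K,K'$. We first find a certificate below both. Define

$$\mathcal R(Z)=AZ+ZA^\top-\kappa B_uB_u^\top+(B_d-ZC^\top)\Lambda^{-1}(B_d-ZC^\top)^\top+Z^2/\kappa .$$

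For $W=KZ$, it holds that $-\kappa B_uB_u^\top\preceq-B_uW-W^\top B_u^\top+W^\top W/\kappa$. Hence (2) gives $\mathcal R(P^{-1})\prec0$ and $\mathcal R(P'^{-1})\prec0$ for large $\kappa$. These inequalities are strict, so the solution $Z_+$ of Lemma 2 satisfies $P_+:=Z_+^{-1}\prec P$ and $P_+\prec P'$. The matrix $P_+$ certifies $K_+=\frac\kappa2B_u^\top P_+$, for which the left-hand side of (2) equals $-Z_+^2/\kappa$.

Let $M=P-P_+\succ0$ and $V=x^\top P_+x+(x-x_c)^\top M(x-x_c)$. Consider the controllers

$$\begin{aligned}\Gamma&:\quad u=-K(x-x_c)-K_+x_c, &u_c&=A_cx_c,\\ \Gamma_+&:\quad u=-K_+x, &u_c&=\mu(x-x_c).\end{aligned}$$

Under $\Gamma$, the matrix $A_c$ enters the form $\dot V-2d^\top y$ only through $-2(x-x_c)^\top MA_cx_c$. This form equals $\Psi_P(x,-Kx,d)$ on $\{x_c=0\}$ and $\Psi_{P_+}(x,-K_+x,d)$ on $\{x_c=x\}$. By Lemma 1, $V$ certifies $\Gamma$ for some $A_c$. By the last statement of Lemma 1, $V$ also certifies $\Gamma_+$ for all large $\mu$.

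The closed loop under $\Gamma$ is stable and block triangular, so $A_c^\top S+SA_c\prec0$ for some $S\succ0$. On $\{x_c=0\}$, $\Gamma$ agrees with the static controller $K$. Again by Lemma 1, $x^\top Px+\sigma x_c^\top Sx_c$ certifies both for large $\sigma$.

The same construction for $K'$ gives $\Gamma'$. For large $\mu$, the controllers $K,\Gamma,\Gamma_+,\Gamma',K'$ form a chain. ∎

The obstruction in Theorem 2 is therefore caused by the restriction to static intermediate controllers.

## VI. Examples

### A. Nonconvex Passivity Regions

The six second-order systems in [1, Table II] are controllable and have $D=0.1$. Their polynomials $\zeta$ are $2s$, $2s$, $3s$, $4s$, $-2s$, and $-4s$, so $A_z=0$. In none of them is $B_d$ a multiple of $B_u$, so $E\ne0$. By Theorem 2(ii), all six passivity regions have infinite diameter. By Theorem 1, their stability regions have diameter two.

### B. A Lower Bound for Alternating Methods

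As in [1], let $f_K$ be the sum of the costs $\int_0^\infty x^\top Qx+Ru^2\,\mathrm dt$ over the initial states $e_1,\dots,e_n$, with $d=0$. Consider

$$\dot x_1=-x_1+x_2+d,\qquad\dot x_2=u,\qquad y=x_2+d, \tag{12}$$

with $R=1$ and $Q=\frac14L^2(L+2)^2e_1e_1^\top$, where $L\ge2$. The initial gain is $K_0=[0\ \ 1]$.

**Theorem 4.** *For (12), the following statements hold.*

*(i) Both $K_0$ and the LQR gain $K^*=[L^2/2\ \ L]$ lie in $\mathcal P^+$.*

*(ii) Every gain with $\rho(K_0,K)\le N$ satisfies*

$$\frac{f_K}{f_{K^*}}\ge\frac{L}{8(1+144N^2)} .$$

*(iii) In the lifted set of [1], $K_0$ and $K^*$ are joined by a segment of length $O(\log L)$ in the barrier metric.*

*Proof.* Let $K=[k_1\ \ k_2]$. Substituting $d=y-x_2$ in $\Psi_P$ exchanges the roles of $d$ and $y$. By (2), $Z^{-1}\succ0$ thus certifies $K$ if and only if

$$\tilde AZ+Z\tilde A^\top+\tfrac12(e_1+Ze_2)(e_1+Ze_2)^\top\prec0,\qquad \tilde A=\begin{bmatrix}-1&0\\-k_1&-k_2\end{bmatrix}. \tag{13}$$

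(i) Let

$$X_L=\begin{bmatrix}L^2(L+1)/2&L^2/2\\L^2/2&L\end{bmatrix},\qquad Z_1=\begin{bmatrix}2(L+1)/L^2&-1\\-1&2L\end{bmatrix}.$$

Substitution shows that $X_L$ is the stabilizing solution of the LQR Riccati equation. This gives $K^*$ and $f_{K^*}=L(L^2+L+2)/2$. For $K_0$, (13) holds with $Z=I$. For $K^*$ and $Z=Z_1$, its left-hand side is $-\operatorname{diag}(4(L+1)/L^2,L^2)$, and $\det Z_1=3+4/L>0$.

(ii) Let $Z=[z_{ik}]\succ0$ satisfy (13). Then $\tilde A$ is Hurwitz, so $\sigma:=1+k_2>1$. Define $h(K)=\sqrt{|k_1|/\sigma}$.

The leading entry of (13) gives $|1+z_{12}|<2\sqrt{z_{11}}$. Multiplying (13) by $Z^{-1}$ and taking the trace gives $z_{22}<4\sigma$. Since $\tilde AZ+Z\tilde A^\top$ has a positive determinant,

$$(\sigma z_{12}+k_1z_{11})^2<4z_{11}(k_1z_{12}+k_2z_{22}).$$

If $k_1z_{12}\le0$, we drop this term on the right. Otherwise, we subtract $4\sigma k_1z_{12}z_{11}$ from both sides and use $\sigma>1$. In both cases,

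$$(\sigma|z_{12}|-|k_1|z_{11})^2<4k_2z_{11}z_{22}<16\sigma^2z_{11}.$$

Together with $\big||z_{12}|-1\big|<2\sqrt{z_{11}}$, this yields $|h(K)^2z_{11}-1|<6\sqrt{z_{11}}$, and hence

$$|h(K)-z_{11}^{-1/2}|<6. \tag{14}$$

Thus $h$ changes by less than $12$ between adjacent gains. Since $h(K_0)=0$, we have $h(K)\le12N$.

The characteristic polynomial is $a_K=s^2+\sigma s+a_0$ with $0<a_0=k_1+k_2\le\sigma(1+h(K)^2)$. For the initial states $e_1$ and $e_2$, the Laplace transforms of $x_1$ are $(s+k_2)/a_K$ and $1/a_K$. Therefore

$$f_K\ge Q_{11}\frac{a_0+k_2^2+1}{2a_0\sigma}\ge\frac{Q_{11}\sigma}{4a_0}\ge\frac{Q_{11}}{4(1+h(K)^2)} .$$

The claim follows from $Q_{11}/f_{K^*}\ge L/2$.

(iii) For $m=1$, the metric of [1] is the Hessian of $-\log\det\Upsilon$, where

$$\Upsilon=\operatorname{diag}\left(Z,\ -\begin{bmatrix}AZ+ZA^\top-B_uW-W^\top B_u^\top&B_d-ZC^\top\\B_d^\top-CZ&-2\end{bmatrix}\right)$$

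is affine in $(Z,W)$. Let $\Upsilon_0,\Upsilon_1\succ0$ be its values at $(I,K_0)$ and $(Z_1,K^*Z_1)$, and let $\mu_i$ be the eigenvalues of $\Upsilon_0^{-1}\Upsilon_1$. The segment has length at most

$$\sum_i\int_0^1\frac{|\mu_i-1|}{1+t(\mu_i-1)}\,\mathrm dt=\sum_i|\log\mu_i| .$$

The trace and the determinant of $\Upsilon_0^{-1}\Upsilon_1$ are positive rational functions of $L\geq2$, so this sum is $O(\log L)$. ∎

By (ii), every alternating method needs $\Omega(\sqrt L)$ iterations to come within a fixed factor of the optimum. For integer $L$, the data have $O(\log L)$ bits. Two Lyapunov functions, or four storage functions with dynamic feedback, would reach $K^*$ exactly.

Moreover, (14) gives $\rho(K_0,K^*)\ge\sqrt{L/3}\,/12$, while $\|Z_1^{-1}\|\le\operatorname{tr}Z_1/\det Z_1\le L$. Since $A_z=-1$, the exponent in Theorem 2(iii) is sharp.

## VII. Discussion and Limitations

Theorem 4 gives a quantitative reason for moving gain and storage function together. Passivity is inactive at the optimum of the example, so the delay comes entirely from certifying the intermediate steps. The theorem does not say that the flow of [1] follows the short segment. It also does not apply to iterations that fix only a slack variable.

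System (12) has $X_*=0$ and lies on the border between the two cases of Theorem 2(ii). Infinite diameter persists under small perturbations of systems with $r=1$, $E\neq0$, and a zero in the open right half-plane. However, we have not determined the growth rate for each such system, and it may be slower than a square root.

All results on passivity concern strict certificates and $D+D^\top\succ0$. The classification in Theorem 2 is restricted to one input and one port. The chains of Lemma 3 and Theorem 3 use high gains, so a bound on the intermediate gains may increase the distance.

## VIII. Conclusion and Outlook

We determined the number of Lyapunov functions needed between two stabilizing single-input gains and bounded it for several inputs. For passivity at a scalar port, the zero dynamics and one Lyapunov equation decide whether the corresponding number of storage functions is bounded. When it is not, alternating methods can be exponentially slow, whereas four storage functions suffice with dynamic intermediate controllers. Open questions are the exact diameter of multi-input stability regions and the extension of Theorem 2 to several ports and singular feedthrough.

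## Appendix: Proof of Theorem 2

*Statement (i).* For $E=0$, Proposition 1 and Theorem 1(i) applied to $\Sigma_z$ give $\rho_z\le\ell$. By Lemma 6, $\rho\le\ell+2r=n+r$.

*Statement (iii).* By (i), we may assume $\ell\ge1$. Let $Y\succ0$ solve $A_zY+YA_z^\top=-I$. Let $(k,X)$ satisfy (6) with $X\succeq\epsilon I$ and $0<\epsilon\le1$. We show that

$$\rho_z(k,0)\le c_1\epsilon^{-1/2} \tag{15}$$

with $c_1$ depending only on the system.

For $t\ge0$, let $X_t=X+tY$ and $k_t=-H^\top X_t^{-1}$. By (6), $X_t^{-1}$ certifies every gain $\tilde k$ with $\|H+X_t\tilde k^\top\|^2\le2Dt$. In particular, it certifies $k_t$, so that $k$ and $k_0$ are adjacent. It also certifies the zero gain if $t\ge\bar t:=\|H\|^2/(2D)$. For $t'\le t$,

$$\|H+X_tk_{t'}^\top\|=(t-t')\|YX_{t'}^{-1}H\|\le\frac{(t-t')\|Y\|\|H\|}{\epsilon+t'\lambda_{\min}(Y)} .$$

Hence there is a $c_0>0$, depending only on the system, such that $k_{t'}$ and $k_t$ are adjacent whenever $0\le t-t'\le2c_0(\epsilon+t')\sqrt t$. This condition holds for consecutive values $t_i=\sigma_i^2$ of

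$$\sigma_0=0,\qquad\sigma_{i+1}=\sigma_i+c_0(\epsilon+\sigma_i^2).$$

The sequence $\sigma_i$ leaves $[0,\sqrt\epsilon)$ within $1+1/(c_0\sqrt\epsilon)$ steps. It leaves $[2^l\sqrt\epsilon,2^{l+1}\sqrt\epsilon)$ within $1+2^{-l}/(c_0\sqrt\epsilon)$ steps. Only $O(1+\log(1/\epsilon))$ of these intervals meet $[0,\sqrt{\bar t}\,]$, and summation gives (15).

The leading block $X$ of $P^{-1}$ satisfies $X\succeq I/\|P\|$. Lemma 6 and (15) prove (iii) in the coordinates (5), and a change of coordinates affects only the constant.

*Statement (ii), sufficiency.* If $A_z$ is Hurwitz, every $X\in\mathcal X$ satisfies $X\succ X_*$ by (11). If $X_*\succ0$, then (15) holds for all gains with $\epsilon=\min\{1,\lambda_{\min}(X_*)\}$, and Lemma 6 bounds the diameter.

*Statement (ii), necessity.* Let $E\ne0$, and suppose that $A_z$ is not Hurwitz or that $X_*\not\succ0$. We first construct a vector $\lambda$ and matrices $X_i\succ0$ in $\mathcal X$ with

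$$\lambda^\top E\ne0,\qquad\lambda^\top X_i\lambda\to0. \tag{16}$$

*Case 1: $\mathcal X$ contains a matrix that is not positive definite.* By Assumption 1 and Lemma 6, $\mathcal X$ also contains a positive definite matrix. By convexity, it contains a singular $X\succeq0$, with a kernel vector $\lambda\ne0$. Since $\mathcal X$ is open, we may replace $(X,\lambda)$ by $(OXO^\top,O\lambda)$ with an orthogonal $O$ close to $I$, and thereby achieve $\lambda^\top E\ne0$. Then $X_i=X+I/i$ satisfies (16) for large $i$.

*Case 2: All matrices in $\mathcal X$ are positive definite.* If $A_z$ had an eigenvector $w$ for an eigenvalue with nonnegative real part, then $X-t\operatorname{Re}(w\bar w^\top)$ would lie in $\mathcal X$ for all $X\in\mathcal X$ and $t\ge0$. Hence $A_z$ is Hurwitz. The matrices $X_i=X_*+Y/i$ lie in $\mathcal X$, so $X_*\succeq0$, and $X_*$ is singular by hypothesis.

Suppose that $\lambda^\top E=0$ for all $\lambda\in\ker X_*$. For such $\lambda$, (11) gives $0=\lambda^\top J\lambda=-2D(\lambda^\top F)^2$. Thus $\lambda^\top F=0$ and $J\lambda=0$, and (11) gives $X_*A_z^\top\lambda=0$. Then $\ker X_*$ is a nonzero $A_z^\top$-invariant subspace orthogonal to $F$, which contradicts the controllability of $(A_z,F)$. Hence some $\lambda\in\ker X_*$ satisfies (16).

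By Lemma 6, there are gains $K_i$ with certificates $P_i$ such that $X_i$ is the leading block of $P_i^{-1}$. Passing to a subsequence, we may assume that $K_i$ has a port limit $g$.

For $s>0$, let $x=(sI-A_{K_i})^{-1}B_d$. Evaluating $\Psi_{P_i}$ at $(x,-K_ix,1)$ gives $s\,x^\top P_ix\le G_{K_i}(s)$. By (5) and the Cauchy–Schwarz inequality, for $\zeta(s)\ne0$,

$$\Big(\lambda^\top(sI-A_z)^{-1}\big(F(G_{K_i}(s)-D)+E\big)\Big)^2=(\lambda^\top\eta)^2\le\lambda^\top X_i\lambda\,\frac{G_{K_i}(s)}s .$$

Letting $i\to\infty$ yields

$$\lambda^\top(sI-A_z)^{-1}\big(F(g(s)-D)+E\big)=0$$

for all but finitely many $s>0$. If $g(\infty)=D$, multiplying by $s$ and letting $s\to\infty$ gives $\lambda^\top E=0$, contrary to (16). Hence $g(\infty)\ne D$.

Finally, suppose that $\operatorname{diam}\mathcal P^+=N<\infty$, and fix $\hat K\in\mathcal P^+$. Join each $K_i$ to $\hat K$ by a chain of length $N$, repeating gains if necessary. Along a subsequence, the gains at each of the $N+1$ positions have a port limit. Applying Lemma 7 $N$ times gives $g=G_{\hat K}$. This contradicts $G_{\hat K}(\infty)=D$. ∎
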